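\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\packit}{\textsc{PackIt!}}
\newcommand{\twop}{\textsc{TwoPlayerPackIt!}}
\newcommand{\solp}{\textsc{LegalSolitairePackIt!}}
\newcommand{\csproblem}[3]{\begin{center}\fbox{\begin{tabular}{lp{8.6cm}}
{\small PROBLEM:} & #1\\ {\small INPUT:} & #2\\ {\small OUTPUT:} & #3
\end{tabular}}\end{center}}

\title{PackIt! is PSPACE-complete on Legal Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \packit, a game of Garrison, Heule and Subercaseaux, turn $t$ consists of placing a rectangle of area $t$ or $t+1$ on the free cells of an $n\times n$ grid. They asked whether the two-player game is PSPACE-complete, and whether the solitaire game remains hard on positions that can arise in play. We answer both questions. The two-player game is PSPACE-complete, under normal and mis\`ere play, even for positions given with a legal history from the empty grid, and even when a polynomially small fraction of the cells has been used. The solitaire game is NP-complete on legal positions with $t\le n^{\varepsilon}$, for every fixed $\varepsilon>0$. We also solve the solitaire game in time $2^{O(n)}$, and show that under the Exponential Time Hypothesis no algorithm solves all its legal positions in time $2^{o(n)}$.
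\end{abstract}

\maketitle

\section{Introduction}

Many games in which two players alternately claim space are PSPACE-complete. Examples range from Node Kayles~\cite{Schaefer} to Arc Kayles~\cite{Bonnet} and the packing of polycubes in a box~\cite{Korten}. A hardness proof says most about a game when its positions can occur in play, as in the recent treatment of NoGo~\cite{NoGo}. We prove results of this kind for \packit, the pen-and-paper game introduced by Garrison, Heule and Subercaseaux~\cite{GHS}.

\subsection{Definition of the game}
Number the rows and columns of the $n\times n$ grid from $1$, starting at the top left. An $a\times b$ \emph{rectangle} consists of the cells in $a$ consecutive rows and $b$ consecutive columns. It is a \emph{stick} if $a=1$ or $b=1$, and it is \emph{admissible} for turn $t$ if $ab\in\{t,t+1\}$. On turn $t=1,2,\ldots$ an admissible rectangle of free cells is chosen, and its cells become \emph{used}.

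A \emph{position} consists of the grid, the set $U$ of used cells, and the number $t$ of the next turn. As in~\cite{GHS}, the grid is given cell by cell. A \emph{history} is a partition of $U$ into rectangles admissible for the turns $1,\ldots,t-1$, one for each turn. A position is \emph{legal} if it has a history.

\medskip\noindent\textbf{Solitaire and two-player games.}
A solitaire player aims for a \emph{perfect game}, one that uses every cell. In the two-player game, Odd plays the odd turns and Even plays the even turns. The first player who cannot move loses under \emph{normal play} and wins under \emph{mis\`ere play}.

Garrison et al.\ proved that the solitaire game is NP-complete. Their hard instances start at turn $1$ on a grid that is already partly filled, so they are not legal. They left the legal case open~\cite[Section~3]{GHS}, and asked whether the two-player game is PSPACE-complete~\cite[Section~5]{GHS}. Our question is thus:
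\begin{center}
\emph{how hard is \packit\ in positions that can actually occur?}
\end{center}
There are two difficulties. First, a reduction cannot design the pieces, as it can for polycubes~\cite{Korten}: the areas are dictated by the turn, and the players choose the shapes. Second, the walls of every gadget must be built from the earlier turns, each used exactly once.

For two players, we use holes that are so wide and tall that each can be played on just two consecutive turns. Each player gets one chance to fill such a hole, and we show that the outcome is as if filling it were compulsory. Overlapping holes then evaluate a circuit. For the solitaire game, we use the fact that at most two turns can supply a given area.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:arith} gives the arithmetic tools that make our positions legal, including an extension theorem for perfect games. Section~\ref{sec:complexity} proves PSPACE-completeness of the two-player game (Theorem~\ref{thm:pspace}) and NP-completeness of the solitaire game (Theorem~\ref{thm:np}), both on legal positions. Section~\ref{sec:computing} gives a single-exponential algorithm for the solitaire game and a matching conditional lower bound (Theorem~\ref{thm:time}).

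\section{Arithmetic Results}\label{sec:arith}

Rectangles of distinct areas can be played on distinct turns, each on the turn equal to its area. The following lemma will therefore let us build walls.

\begin{lemma}[Splitting]\label{lem:split}
Given a list of rectangles in which the $j$-th has a side of length at least $4j$, we can cut each into two rectangles so that all the resulting areas are distinct.
\end{lemma}
\begin{proof}
Proceed in order. There are at least $4j-1$ ways to cut the $j$-th rectangle across the given side. Each of the $2j-2$ earlier areas excludes at most two of them, and at most one gives equal halves. So at most $4j-3$ cuts are excluded.
\end{proof}

To end a game on a nearly empty grid, we need consecutive areas that allow few shapes. We use the following standard case of Brun's sieve.

\begin{proposition}[{see \cite[Chapter~2]{HR}}]\label{prop:brun}
There is $\theta_0>0$ such that the following holds for all sufficiently large $Z$. If at most five residue classes are forbidden modulo each prime $p$ with $7\le p\le Z^{\theta_0}$, then some integer in $[Z,2Z]$ avoids all forbidden classes.
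\end{proposition}

\begin{lemma}\label{lem:sieve}
There is a rational $\theta\in(0,1)$ such that, for all sufficiently large $X$, there is an even $x\in[X,3X]$ for which none of $x^2-1$, $x^2$, $x^2+1$ has a divisor in $(5,x^\theta]$.
\end{lemma}
\begin{proof}
Fix a positive rational $\theta<\min(\theta_0,1)$. Put $Z=X/900$ and $x=900w+2$. For each prime $p\ge7$, at most five classes of $w$ make $p$ divide $x^5-x=x(x^2-1)(x^2+1)$. By Proposition~\ref{prop:brun}, we can choose $w\in[Z,2Z]$ so that $x^5-x$ has no prime factor in $[7,x^\theta]$. As $x\equiv2\pmod{900}$, the largest divisors of $x^2-1$, $x^2$, $x^2+1$ composed of the primes $2,3,5$ are $3$, $4$, $5$ respectively.
\end{proof}

Our solitaire gadgets will occupy a corner of the grid, and we must be able to finish the game around them. Following~\cite{GHS}, let $K$ be the largest integer with $K(K+1)/2\le n^2$, and call $\gamma=n^2-K(K+1)/2$ the \emph{gap}. Turn $t$ is an \emph{expansion turn} if it uses area $t+1$. The turns $1,\ldots,K$ have total area $n^2$ precisely when $\gamma$ of them are expansion turns.

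\begin{definition}
A positive integer $n$ is \emph{balanced} if $6\mid n$ and $\sqrt2\,n$ is within $1/200$ of an integer.
\end{definition}

By equidistribution, the balanced integers have density $1/600$. In particular, $[X,2X]$ contains one for every sufficiently large $X$.

\begin{theorem}[Extension]\label{thm:ext}
Let $n$ be balanced and sufficiently large, and let $\eta=10^{-4}$. Suppose that the turns in a set $E\subseteq[1,\eta n]$ are assigned disjoint admissible rectangles. Suppose also that their union lies in the first $\eta n$ rows and columns, and meets each row in a possibly empty initial segment. Then the assignment extends to a perfect game on the $n\times n$ grid.
\end{theorem}

The idea is to pair pieces whose lengths have a constant sum, a classical device for partitioning $\{1,\ldots,k\}$ into sets with prescribed sums (see~\cite{CFWZ} for that problem). We keep enough pairs of short sticks to repair all irregular rows.

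\begin{proof}
Let $\kappa>0$ satisfy $\kappa(\kappa+1)/2=n^2$. Then $\kappa=\sqrt2\,n-1/2+o(1)$, $K=\lfloor\kappa\rfloor$, and $\gamma=(\kappa-K)K+O(1)$. Since $n$ is balanced,
\begin{equation}\label{eq:gap}
|\gamma-K/2|\le n/100 .
\end{equation}
Define
\[
b_1=\lfloor K/2\rfloor,\qquad b_2=n-b_1-1,\qquad b_3=n/3-b_2-1,\qquad k=2b_3 .
\]
Thus $k=(\sqrt2-4/3)n+O(1)$, where $\sqrt2-4/3=0.08088\ldots$

\medskip\noindent(\textbf{Step 1:} the turns after $k$.)
Give each turn $t\in(k,K]$ a $2\times\lceil t/2\rceil$ rectangle. The integers in $(b_2,b_1]$ are permuted by $b\mapsto n-b$. For each such $b$, join the pieces of turns $2b-1$ and $2(n-b)$ into a $2\times n$ shelf. Likewise, for $b\in(b_3,b_2]$, join the pieces of turns $2b-1$ and $2(n/3-b)$ into a $2\times(n/3)$ block. Put three blocks on each shelf, and put any leftover blocks at the left of one more shelf. If $K$ is odd, put its piece at the left of another shelf.

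Stack the shelves at the bottom of the grid. Their pieces have total area $n^2-k^2/2+O(n)$, and at most two shelves are incomplete. Hence between $0.0032n$ and $0.0033n$ rows lie above the shelves, and the pieces assigned to $E$ are not disturbed.

\medskip\noindent(\textbf{Step 2:} the remaining areas.)
Step 1 used $(K-k)/2+O(1)$ expansions, and $E$ used at most $\eta n$. By~\eqref{eq:gap}, the number still needed is within $0.011n$ of $k/2$, so it lies between $0$ and $k-|E|$. Expand that many of the largest turns in $[1,k]\setminus E$. Give all turns in $[1,k]\setminus E$ horizontal sticks. Their total length equals the number of free cells. Their lengths are distinct and include all but $|E|+1$ of $1,\ldots,\ell-1$, where $\ell=k+2$.

Pair the stick of length $j$ with the stick of length $\ell-j$ whenever these are two existing sticks. At most $|E|+2$ sticks are unpaired. Put each of those at the left of its own empty row. Now at most $0.0034n$ rows are not full, and the free cells of each such row form an interval of length at least $0.29n>3\ell$.

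\medskip\noindent(\textbf{Step 3:} repairing the rows.)
Go through these rows in order, keeping the free cells of each contiguous. Each row first receives the sticks handed down by the previous row, of which there are at most two. Its free length then exceeds $\ell$. Let $\rho$ be this length modulo $\ell$.

If $\rho\ne0$ and the row is not the last, choose distinct lengths $j,j'$ from intact pairs with $j+j'\equiv\rho\pmod\ell$. This is possible because at most $2|E|+4+4(0.0034n)\le0.014n$ residues lie outside intact pairs, and $2(0.014n)+2<\ell$. The two sticks are in different pairs, since $\rho\ne0$. Put them in the row and hand their partners down. They fit, because the new free length is a multiple of $\ell$ greater than $-\ell$.

At the end, only intact pairs are unplaced, so the total free length is a multiple of $\ell$. Every row but the last has free length divisible by $\ell$, and hence so does the last. The intact pairs now fill the rows exactly.
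\end{proof}

\section{Complexity Results}\label{sec:complexity}

We include the history in the input, so that legality can be checked. Hardness then also holds if legality is only promised, or is not required.

\subsection{The two-player game}

\csproblem{\twop}{A legal position at turn $t$ on the $n\times n$ grid, with a history.}{Whether Odd has a winning strategy.}

\begin{theorem}\label{thm:pspace}
There is an absolute constant $\delta>0$ such that \twop\ is PSPACE-complete, under normal play and under mis\`ere play, even when restricted to $t\le n^{1-\delta}$. In such positions at most $n^{2-2\delta}$ cells are used.
\end{theorem}

Here is the intuition. Suppose that a rectangle can be played on exactly two consecutive turns, and that both players have harmless moves elsewhere. Let the value of the game be $\omega'$ if the rectangle gets played and $\omega$ otherwise. Depending on who has the first chance, the value beforehand is
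\[
\max(\omega',\min(\omega',\omega))=\omega'\qquad\text{or}\qquad\min(\omega',\max(\omega',\omega))=\omega'.
\]
So we may pretend that the rectangle is played unless an earlier one overlaps it. This is a NOR gate. Two overlapping rectangles of equal area give a choice to the player with the first chance, and the parity of the area determines that player. This is a quantifier.

We first lay out a circuit. Simulating NOR gates by a greedy independent set is familiar from P-completeness~\cite{Cook}, as is the removal of crossings~\cite{Goldschlager,McColl}. We also use the fact that a planar graph of maximum degree at most four can be drawn, in polynomial time and on a grid of polynomial size, with its vertices at lattice points and its edges as internally disjoint lattice paths~\cite{TT}.

\begin{lemma}\label{lem:layout}
Let $\varphi$ be a Boolean formula with variables $\xi_1,\ldots,\xi_k$, all of which occur. In polynomial time we can compute a triangle-free graph $\Gamma$, a partition of its vertex set $V$ into \emph{stages} $B_1,\ldots,B_m$ with $m>k$, and polynomially bounded \emph{anchors} $c_v\in(2\mathbb Z)^2$, with the following properties.
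\begin{enumerate}
\item[(a)] For $j\le k$, the stage $B_j=\{\xi_j,\bar\xi_j\}$ consists of two adjacent vertices. No edge joins two different such stages. The other stages are singletons, and we write $B_m=\{z\}$.
\item[(b)] Given an assignment, take its true literals. Then go through $B_{k+1},\ldots,B_m$, taking each vertex that has no neighbor already taken. The vertex $z$ is taken if and only if the assignment satisfies $\varphi$.
\item[(c)] If $u,v$ are adjacent, then $c_u-c_v$ is of the form $(\pm8,\pm8)$ or $(\pm10,\pm10)$. Otherwise, for $u\ne v$, their anchors differ by at least $12$ in some coordinate.
\item[(d)] If the anchors of a connected set of vertices differ by at most $10$ in one coordinate, then they differ by at most $20$ in the other.
\end{enumerate}
\end{lemma}
\begin{proof}
Express $\varphi$ by a circuit of NOR gates with one or two inputs, and let $z$ be its output gate. Draw it with wires running upward, two-way branchings, and polynomially many simple crossings. The equivalence function has the planar circuit
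\[
a\odot b=\mathrm{NOR}\bigl(\mathrm{NOR}(a,c),\mathrm{NOR}(c,b)\bigr),\qquad c=\mathrm{NOR}(a,b).
\]
Replace each crossing by the planar circuit that computes $e=a\odot b$ in the middle, $a\odot e=b$ on the left, and $e\odot b=a$ on the right. Then replace each branching by two successive negations, the second with two outgoing wires. The resulting circuit is acyclic and planar, has maximum degree three, and has variables of degree one.

Redraw this graph on the lattice. Divide the first unit segment of each wire into five equal steps, and every other unit segment into four. Let $\Gamma$ be the subdivided graph, which is triangle-free. Each wire has gained an even number of interior vertices, so treating these as negations preserves its value. Let $\bar\xi_j$ be the neighbor of $\xi_j$, and list the remaining vertices in topological order with $z$ last. The rule in (b) is then the NOR rule. This proves (a) and (b).

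Give the vertex at $(p,q)$ the anchor $40(p+q,p-q)$. All coordinates are even, and steps have the form stated in (c). The $\ell_\infty$ distance between anchors is $40$ times the $\ell_1$ distance in the drawing. Two points of the drawing at $\ell_1$ distance at most $1/4$ lie on one unit segment or on two that share an endpoint, and are joined within the drawing by a path of that length. Two steps have length at least $2/5$, so vertices this close are adjacent. This proves (c).

A vertex that is not at a lattice point of the drawing has exactly two neighbors, and their anchors differ by at least $16$ in both coordinates. Thus, in a set as in (d), only lattice points can have two neighbors in the set. No two lattice points are adjacent in $\Gamma$, so the set is a star, and (d) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
The game lasts at most $n^2$ turns, each with polynomially many options, so the problem is in PSPACE. For hardness, we reduce from deciding the truth of a quantified Boolean formula~\cite{SM}
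\[
\Phi=Q_1\xi_1\cdots Q_k\xi_k\;\varphi .
\]
We may assume that every variable occurs in $\varphi$. Consider normal play first, and apply Lemma~\ref{lem:layout} to $\varphi$. Translate the anchors by an even vector so that all their coordinates lie in $[2,D-14]$, for an even $D$ of polynomial size.

\medskip\noindent\textbf{Parameters.}
Let $b=(D+|V|)^2$ and $g=4b+1$. Put $e_j=1$ if $j\le k$ and $Q_j=\forall$, and put $e_j=0$ otherwise. Define
\[
i_j=g\bigl(2(m-j)+e_j\bigr),\qquad I=i_1 .
\]
Then $i_1>\cdots>i_m=0$ and $I>b>D$. By exhaustive search, find $x$ as in Lemma~\ref{lem:sieve}, of polynomial size, with $x\ge10^4I^2$. We also take $x$ larger than a suitable absolute constant; all $o(\cdot)$ terms below are uniform as $x\to\infty$. Set
\begin{gather*}
d=\lfloor x/11\rfloor,\qquad a_j=x^2-i_j^2,\qquad t_0=a_1-1,\qquad N=x^2-2,\\
h=\lfloor x^\theta\rfloor,\qquad q=\lfloor h^{1/3}\rfloor,\qquad n=q(N+1).
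\end{gather*}
Successive numbers $a_j$ increase by at least $g^2$, and $a_j$ is odd exactly when $e_j=1$. Also $t_0>x^2-x\ge120d^2$. We will construct a legal position at turn $t_0$ on the $n\times n$ grid.

\medskip\noindent\textbf{Slots.}
Let $Q$ be the $Dd\times Dd$ square in the top left corner of the grid. Identify it with $[0,Dd]^2$, the first coordinate being horizontal. The \emph{slot} of $v\in B_j$ is the rectangle
\[
R_v=d\,c_v+[0,x+i_j]\times[0,x-i_j],
\]
which has area $a_j$. Its sides have lengths between $10.99d$ and $11.01d$, and it stays away from the boundary of $Q$. By Lemma~\ref{lem:layout}(c), slots of nonadjacent vertices neither overlap nor touch. Slots of adjacent vertices overlap at a corner, in a rectangle with sides at most $3.01d$ (Figure~\ref{fig:slots}). Let $H$ be the union of the slots.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.2]
\fill[black!15] (8,8) rectangle (11,11);
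\draw (0,0) rectangle (11,11);
\draw (8,8) rectangle (19,19);
\fill (7.3,11) rectangle (8,11.7);
\fill (11,7.3) rectangle (11.7,8);
\node at (4.5,4.5) {$R_u$};
\node at (14.5,14.5) {$R_v$};
\node at (9.5,9.5) {\small$O$};
\end{tikzpicture}
\caption{The slots of two adjacent vertices, their overlap $O$, and the two notch cells (black, not to scale).}
\label{fig:slots}
\end{figure}

\begin{claim}\label{cl:slot}
Every rectangle $R\subseteq H$ of area at least $t_0$ is a slot.
\end{claim}
\begin{proof}
Consider a row of $R$. The slots that meet it correspond to a connected set of vertices. The vertical coordinates of their anchors differ by less than $11.01$, and hence by at most $10$. By Lemma~\ref{lem:layout}(d), the row has length at most $31.01d$. The same holds for columns. Since $t_0>120d^2$, both sides of $R$ exceed $3.8d$.

Suppose that some row of $R$ is not contained in a slot. Among the slots containing its leftmost cell, let $R_u$ extend farthest to the right. The first cell of the row beyond $R_u$ lies in a slot $R_v$. Then $v$ is adjacent to $u$, and $R_v$ does not contain the leftmost cell. So the row crosses $O=R_u\cap R_v$ and includes the columns immediately to the left and right of $O$.

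These two columns contain the two \emph{notch cells} of Figure~\ref{fig:slots}, one in the row just above $O$ and one in the row just below $O$. Each notch cell touches both slots and lies in neither. It lies in no third slot, because $\Gamma$ is triangle-free. Therefore $R$ is confined to the rows of $O$ and has height at most $3.01d$, a contradiction.

Hence each row of $R$ lies in a slot. If two consecutive rows lay in different slots, these slots would touch and share more than $3.8d$ columns, which is impossible. So $R\subseteq R_v$ for one vertex $v$, say in $B_j$. Finally, a proper subrectangle of $R_v$ has area at most $a_j-(x-i_j)\le x^2-x<t_0$.
\end{proof}

\noindent\textbf{The frame and the walls.}
Call the top left $N\times N$ square the \emph{core}. It contains $Q$, whose side is $o(N)$. Cut $Q$ along all horizontal and vertical lines at multiples of $2d$, and along the lines through all sides of slots. This divides the \emph{frame} $Q\setminus H$ into at most $b$ rectangles, each of area at most $4d^2<N/3$. Each has width at least $g$. Indeed, left sides of slots lie at multiples of $2d$. Right sides lie within $0.01d$ of odd multiples of $d$, and two that are near the same multiple differ by a multiple of $g$.

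Next, mark the columns $\lfloor j(N+1)/6\rfloor$ for $1\le j\le6q$. Mark row $N+1$ and every row whose index is a multiple of $h$. The \emph{walls} are the cells outside the core that lie in a marked row or column. They include all of row $N+1$ and column $N+1$. Cut the wall cells of each marked column into sticks of length between $N/7$ and $N/3$. The other wall cells already form horizontal sticks with lengths in that range. The total number of wall sticks is $O(q^2+qn/h)=o(N)$.

Apply Lemma~\ref{lem:split} to the rectangles of the frame, followed by the wall sticks. We obtain $o(N)$ pieces with distinct areas, all less than $t_0$. Assign each piece to the turn equal to its area, and let $E$ be the set of these turns.

\medskip\noindent\textbf{The other turns of the history.}
Give each turn $j<t_0$ outside $E$ a horizontal stick of length $j$. Let $\mu=\lceil3N/4\rceil$. Group the sticks of lengths $j$ and $\mu-j$ together whenever these are two existing sticks, and leave every other stick in a group by itself. A group of total length at least $\mu$ is a \emph{bar}. Since $t_0=N-o(N)$, there are $(3/8-o(1))N$ bars with two sticks, $(1/4-o(1))N$ bars with one stick, and $o(N)$ other groups.

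Lay a bar in each even row of the core, using bars of length exactly $\mu$ in the rows that meet $Q$. Push these bars alternately as far left and as far right as possible within the part of the core outside $Q$. There remain $(1/8+o(1))N$ groups. Put each in its own odd row of the core, avoiding the rows that meet $Q$. At least $N/3$ rows of the core are still empty.

Every turn before $t_0$ has now been used once, so we have a legal position together with a history. A later move lies either in $H$ or entirely outside $Q$. Call a move of the second kind a \emph{pass}.

\begin{claim}\label{cl:pass}
However the game continues, a pass is available on every turn from $t_0$ to $N$, and none is available on turn $N+1$ or $N+2$.
\end{claim}
\begin{proof}
A pass lies either inside the core or outside it, because row and column $N+1$ are used. Consider the core first. Outside $Q$, the free cells of successive even rows lie alternately in the last and the first $N/4$ columns. So a free rectangle there has at most three rows. If it has two or three, its area is at most $3N/4<t_0$. Every pass in the core is therefore a horizontal stick, has area at most $N$, and affects just one row. There are only $I^2<N/3$ turns from $t_0$ to $N$, so an empty row is available on each of them.

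A free rectangle outside the core has fewer than $h$ rows and at most $(N+1)/6$ columns. Suppose that its area is $N+1$, $N+2$ or $N+3$, that is, $x^2-1$, $x^2$ or $x^2+1$. Its number of rows divides its area, and so is at most $5$ by the choice of $x$. Its area is then less than $N+1$, a contradiction.
\end{proof}

\noindent\textbf{The outcome.}
By Claim~\ref{cl:slot}, every move other than a pass fills a slot. The slot of $v\in B_j$ can be filled only on turn $a_j-1$ or $a_j$. On those turns it can be filled if and only if neither it nor the slot of a neighbor of $v$ has been filled. These pairs of turns are disjoint for different stages, and for $j<m$ they are at most $N$.

Suppose that, at the start of turn $a_j-1$, the filled slots are those of a set $S\subseteq B_1\cup\cdots\cup B_{j-1}$. Let $w_j(S)$ be $1$ if Odd wins from there and $0$ otherwise. We compute $w_j(S)$ by backward induction, which also shows that it does not depend on where the passes were played.

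Turn $a_m-1=N+1$ belongs to Odd. By Claim~\ref{cl:pass}, her only possible move is $R_z$, and if she makes it, Even has no reply. Thus
\begin{equation}\label{eq:base}
w_m(S)=1\iff z\text{ has no neighbor in }S.
\end{equation}

For $j<m$, let $A$ be the set of vertices of $B_j$ with no neighbor in $S$. If $A$ is empty, both players pass and $w_j(S)=w_{j+1}(S)$. Otherwise, write $\omega_v=w_{j+1}(S\cup\{v\})$ for $v\in A$. At most one slot of the stage can be filled, and either player may pass. If $e_j=0$, turn $a_j-1$ belongs to Odd, and
\[
w_j(S)=\max\Bigl(\max_{v\in A}\omega_v,\ \min\bigl(\min_{v\in A}\omega_v,\ w_{j+1}(S)\bigr)\Bigr)=\max_{v\in A}\omega_v .
\]
If $e_j=1$, that turn belongs to Even, and symmetrically $w_j(S)=\min_{v\in A}\omega_v$.

For $j\le k$ we have $A=\{\xi_j,\bar\xi_j\}$ by Lemma~\ref{lem:layout}(a), so the recurrence applies the quantifier $Q_j$. For $k<j<m$ it adds the vertex of $B_j$ to $S$ exactly when that vertex has no neighbor in $S$. By~\eqref{eq:base} and Lemma~\ref{lem:layout}(b), $w_1(\varnothing)=1$ if and only if $\Phi$ is true.

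Under mis\`ere play the recurrence is unchanged, while the condition in~\eqref{eq:base} is negated. So it suffices to use the circuit for $\neg\varphi$ with the same quantifiers.

The construction takes polynomial time. For large $x$ we have $q\ge x^{\theta/4}$ and $n\le x^3$, whence $t_0<n/q\le n^{1-\theta/12}$. We take $\delta=\theta/12$. Finally, a legal position at turn $t$ has at most $t^2$ used cells.
\end{proof}

\subsection{The solitaire game}

\csproblem{\solp}{A legal position at turn $t$ on the $n\times n$ grid, with a history.}{Whether the history extends to a perfect game.}

\begin{theorem}\label{thm:np}
For every fixed $\varepsilon>0$, \solp\ is NP-complete even when restricted to $t\le n^\varepsilon$. Without this restriction, there is a polynomial-time reduction that maps 3-CNF formulas with $m$ clauses to instances with $n=O(m)$.
\end{theorem}

A rectangle of area $2p$ is admissible only for turns $2p-1$ and $2p$. The D-gadgets of~\cite{GHS} use two holes of equal area to occupy two consecutive turns. We instead let three holes compete for the two turns, which gives a not-all-equal constraint between distant parts of the grid.

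\begin{proof}
The remaining moves form a certificate, so the problem is in NP. We reduce from 3SAT through the standard problem of coloring a hypergraph with $0$ and $1$ so that no edge is monochromatic.

Take a vertex for each literal, one further vertex $f$, and two vertices $u_C,\bar u_C$ for each clause $C=a\vee b\vee c$ (literals may repeat). The edges are the complementary pairs of literals and, for each clause, the sets $\{u_C,\bar u_C\}$, $\{a,b,u_C\}$ and $\{\bar u_C,c,f\}$. We may assume that $f$ has color $0$. Then $u_C,\bar u_C$ can be colored properly if and only if one of $a,b,c$ has color $1$. So the hypergraph is $2$-colorable exactly when the formula is satisfiable. It has size $O(m)$, and its edges have two or three vertices.

\medskip\noindent\textbf{Holes.}
A \emph{straight hole} of length $p$ is a $2\times p$ rectangle, and we say that it \emph{demands} the length $p$. A \emph{bent hole} $(p,q)$ consists of a $2\times2$ corner, a $2\times p$ arm to its right, and a $q\times2$ arm below it. If a bent hole is cut into two rectangles, then each contains one arm, and one of them contains the whole corner. There are thus two \emph{states}:
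\[
\text{state $1$ demands $p+2$ and $q$},\qquad\text{state $0$ demands $p$ and $q+2$}.
\]

Choose an integer $\alpha_e$ for each edge $e$, and integers $\beta_v,\lambda_v$ for each vertex $v$, so that the intervals
\[
[\alpha_e,\alpha_e+2],\qquad[\beta_v,\beta_v+2\deg v+4],\qquad[\lambda_v,\lambda_v+4]
\]
are pairwise disjoint and lie in $(y,y+W]$. Here $W=O(m)$, and the offset $y$ will be fixed below. For a vertex $v$ lying in the edges $e_1,\ldots,e_r$, create:
\begin{itemize}
\item bent holes $L_i=(\beta_v+2i,\,q_i)$ for $0\le i\le r+1$, where $q_0=\lambda_v$, $q_{r+1}=\lambda_v+2$, and $q_i=\alpha_{e_i}$ for $1\le i\le r$;
\item straight holes of lengths $\beta_v+2i$ for $1\le i\le r+1$, and one of length $\lambda_v+2$.
\end{itemize}
For each edge $e$ with two vertices, also create straight holes of lengths $\alpha_e$ and $\alpha_e+2$.

\begin{claim}\label{cl:demand}
The states can be chosen so that no length is demanded more than twice if and only if the hypergraph is $2$-colorable.
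\end{claim}
\begin{proof}
Fix $v$. For $0\le i\le r$, the length $\beta_v+2i+2$ is demanded by one straight hole, by $L_i$ in state $1$, and by $L_{i+1}$ in state $0$. The length $\lambda_v+2$ is demanded by one straight hole, by $L_{r+1}$ in state $1$, and by $L_0$ in state $0$. So none of these lengths is demanded three times exactly when state $1$ propagates around the cycle $L_0,\ldots,L_{r+1},L_0$. This means that all these holes have the same state, which we regard as the color of $v$.

Each vertex of an edge $e$ demands $\alpha_e$ if its color is $1$, and $\alpha_e+2$ otherwise. Counting the straight holes when $|e|=2$, one of these lengths is demanded three times exactly when $e$ is monochromatic. Every other length is demanded at most once.
\end{proof}

\noindent\textbf{The position.}
Let $M=O(m)$ be the number of holes, and put $y=\max(4W,100M)$. All demanded lengths then lie in $(y,5y/4]$. Let $n\ge4\cdot10^4y$ be a balanced integer large enough for Theorem~\ref{thm:ext}.

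For $1\le j\le3M+1$, let \emph{hook} $j$ be the set of cells $(a,b)\in[1,2y]^2$ with $\min(a,b)=j$. Place the $i$-th hole with its top left cell at $(3i-1,3i-1)$. It lies in hooks $3i-1$ and $3i$, and the rest of these two hooks can be cut into four sticks. Each hook $3i+1$, for $0\le i\le M$, can be cut into two sticks. In this way the cells of the hooks outside the holes form $6M+2$ sticks, with lengths between $y/2$ and $2y$.

Since $y/2\ge4(6M+2)$, Lemma~\ref{lem:split} cuts these sticks into pieces of distinct areas less than $2y$. Assign each piece to the turn equal to its area. For every other turn $j\le2y$, put a $1\times j$ stick at the left end of row $2y+j$. This gives a legal position at turn $t_0=2y+1$, in which every hole is enclosed by used cells.

\medskip\noindent($\Longrightarrow$)
Suppose that the history extends to a perfect game. Every later piece has area greater than $2y$. A straight hole has area at most $5y/2$, so it is filled by one piece. A bent hole has area at most $5y+4<6y$ and is not a rectangle, so it is filled by exactly two pieces and is in one of its two states. A demand for length $p$ takes up turn $2p-1$ or turn $2p$. Hence no length is demanded more than twice, and the hypergraph is $2$-colorable by Claim~\ref{cl:demand}.

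\medskip\noindent($\Longleftarrow$)
Given a $2$-coloring, choose states as in Claim~\ref{cl:demand}. Assign the at most two rectangles of length $p$ to distinct turns among $2p-1$ and $2p$. These turns lie in $[t_0,5y/2]$. Together with the history, the assigned rectangles lie in the first $4y$ rows and columns, and their union meets each row in an initial segment. Theorem~\ref{thm:ext} completes them to a perfect game.

\medskip
The least permissible $n$ is $O(y)=O(m)$. To ensure instead that $t_0\le n^\varepsilon$, take the least permissible $n\ge t_0^{\lceil1/\varepsilon\rceil}$, which is still of polynomial size.
\end{proof}

\section{Computing Perfect Continuations}\label{sec:computing}

Trying all placements for all turns takes time $2^{O(n\log n)}$. We remove the logarithm by combining the staircase order used in branch-and-bound algorithms for perfect packing~\cite{Kenmochi} with dynamic programming over subsets~\cite{HK}. The Exponential Time Hypothesis (ETH) implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$~\cite{IPZ}.

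\begin{theorem}\label{thm:time}
Whether a position on the $n\times n$ grid, legal or not, can be completed to a perfect packing is decidable in time $2^{(2+\sqrt2)n}$ times a polynomial in the input size. Assuming ETH, \solp\ cannot be solved in time $2^{o(n)}$.
\end{theorem}
\begin{proof}
The lower bound follows from the reduction with $n=O(m)$ in Theorem~\ref{thm:np}.

For the upper bound, call a set of cells a \emph{staircase} if it is closed under moving up and left within the grid. There are $\binom{2n}{n}\le4^n$ staircases. We first recall why every tiling of the grid by rectangles can be ordered so that each prefix forms a staircase.

Let $Y$ be a staircase that is a union of tiles and is not the whole grid. List the cells whose addition to $Y$ gives a staircase as $(a_1,b_1),\ldots,(a_r,b_r)$, with rows $a_i$ increasing and columns $b_i$ decreasing. Each is the top left cell of a tile $T_i$. The set $Y\cup T_i$ is a staircase unless $T_i$ reaches column $b_{i-1}$ (for $i>1$) or row $a_{i+1}$ (for $i<r$). Take the least $i$ such that $i=r$ or $T_i$ does not reach row $a_{i+1}$. If $i>1$, then $T_{i-1}$ contains $(a_i,b_{i-1})$, so $T_i$ does not reach column $b_{i-1}$. Hence $T_i$ can be added.

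Now consider a position at turn $t$, and regard each used cell as a tile. At most $\sqrt2\,n$ further turns fit in the grid, because $j$ turns cover at least $j(j+1)/2$ cells. A \emph{state} of our algorithm is a pair $(Y,S)$, where $Y$ is a staircase and $S$ is a subset of the next $\lfloor\sqrt2\,n\rfloor$ turns. A transition enlarges $Y$ to another staircase in one of two ways. It adds one used cell outside $Y$, or it adds a free rectangle disjoint from $Y$ that is admissible for one of these turns not in $S$, and puts that turn in $S$.

By the ordering above, a perfect completion exists if and only if we can get from $(\varnothing,\varnothing)$ to a state in which $Y$ is the whole grid and $S$ is an initial segment of the remaining turns. There are at most $2^{(2+\sqrt2)n}$ states, each with polynomially many transitions.
\end{proof}

\section{Concluding Remarks}

Restricting \packit\ to positions that occur in play leaves the two-player game PSPACE-complete and the solitaire game NP-complete, even on nearly empty grids. Our results do not determine the winner on the empty grid. They address the conjecture of~\cite{GHS} on perfect games only through the case $E=\varnothing$ of Theorem~\ref{thm:ext}, which gives a perfect game for every sufficiently large balanced $n$. We close with three questions.
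\begin{enumerate}
\item Is the two-player game PSPACE-hard at turn $t\le n^\varepsilon$ for every $\varepsilon>0$? Our reduction makes the game end soon after the given position, which limits how early it can start.
\item Can the two-player game be solved in time $2^{O(n)}$? The algorithm of Theorem~\ref{thm:time} reorders the moves, and so does not apply against an opponent.
\item Does each player win on the empty $n\times n$ grid for infinitely many $n$?
\end{enumerate}

\end{document}
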